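# Sharp Convergence Bounds from the Acceptance Rate, for Independence Samplers with Normal Proposals and Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

An independence sampler (Hastings, 1970; Tierney, 1994) is a Metropolis–Hastings algorithm whose proposals ignore the current state. It fails to be geometrically ergodic when the weight function, the ratio of target to proposal density, is essentially unbounded (Mengersen and Tweedie, 1996). Roberts and Rosenthal (2011) gave quantitative upper and lower bounds for this case, and evaluated them in three one-dimensional examples. One of these has target $N(0,1)$ and proposal $N(0,0.2^2)$. It accepts about a quarter of its proposals, yet needs between $5\times10^{32}$ and $10^{34}$ iterations to come within 0.01 of stationarity. They also cautioned that their bounds involve integrals against the target, which may be out of reach in complicated models.

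In this paper we ask how much slower such a sampler can be. We allow every log-concave target and every normal proposal, in every dimension, and assume only that the stationary acceptance rate is at least $a\in(0,1)$. Let $D(a,n)$ be the worst total variation distance to stationarity after $n$ steps, over all these samplers and all starting states whose acceptance probability is at least $a$. We prove (Theorem 10) that

$$C^{-1}e^{-c(a)\sqrt{2\log n}}\;\le\;D(a,n)\;\le\;C\,e^{-c(a)\sqrt{2\log n}},\qquad n\ge1,$$

where $C$ depends only on $a$, and $c(a)$ is given by two explicit equations. One target on the real line attains the lower bound for all $n$. So within this class the acceptance rate alone bounds the convergence time, and high dimension costs at most a constant factor in the distance. However, no acceptance rate below 1 guarantees polynomial convergence, as seen in the earlier examples.

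We also prove the explicit bound $D(a,n)\le4\exp(-\frac a4\sqrt{\pi\log n})$, in which the coefficient $\sqrt\pi/4$ cannot be increased. For fixed $\epsilon\le1/2$, the logarithm of the worst time to get within $\epsilon$ is asymptotic to $(16/\pi)\,a^{-2}\log^2(1/\epsilon)$ as $a\to0$ (Corollaries 6 and 11). For $a=1/4$ and $\epsilon=0.01$, that time is between $10^{400}$ and $10^{792}$ iterations.

Later work on unbounded weights has expressed convergence through moments or tails of the weights; see Deligiannidis et al. (2024), Daeijavad and Asoodeh (2026), and Brown (2026). Geometric assumptions on the target have been used when the proposal is very close to it. Grenioux et al. (2023) assume strong log-concavity and a small local Lipschitz constant for the log-weight, while Liu and Chewi (2026) assume an isoperimetric inequality and small Rényi divergences. The closest estimate we know is in the proof of Proposition 7 of Meckes and Meckes (2014). For an isotropic log-concave law on $\mathbf R^d$ and the standard normal, they show that the weight exceeds $t$ with probability at most $e^{-c\sqrt{\log t}}$, with $c$ unspecified, once $\log t\ge Cd\log(d+1)$. Our bounds start at a time independent of $d$, and identify the constant in the exponent. The main tool is the localisation method of Lovász and Simonovits (1993).

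## 2. Preliminaries.

Let $\mathcal X\subseteq\mathbf R^d$ be open and convex. Let $f$ and $q$ be positive probability densities on $\mathcal X$, with laws $\Pi$ and $Q$, and put $w=f/q$. From the state $x$, the sampler draws $Y\sim Q$ and moves there with probability $\min(1,w(Y)/w(x))$. We write $P$ for its kernel, and $m(x)=\mathbf E[\min(1,w(Y)/w(x))]$ for its acceptance probability at $x$. Distance is measured by $\|\mu-\Pi\|=\sup_A|\mu(A)-\Pi(A)|$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\pi$ always denotes the constant.

The stationary *acceptance rate* $\int m\,d\Pi$ equals

$$\operatorname{acc}(f,q)=\iint\min\big(f(x)q(y),\,f(y)q(x)\big)\,dx\,dy .$$

We use this notation for any two probability densities. If $X\sim f$ and $Y\sim q$ are independent, then for every real measurable function $S$,

$$\operatorname{acc}(f,q)\;\le\;2\,\mathbf P[S(X)<S(Y)]+\mathbf P[S(X)=S(Y)]. \tag{1}$$

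Indeed, bound the minimum by its first argument where $S(x)\le S(y)$, and by its second elsewhere. Equality holds when $S=w$.

For $0<a<1$, let $\mathcal C(a)$ be the class of samplers, over all $d$ and $\mathcal X$, such that:

- $f$ is log-concave;
- $Q$ is a non-degenerate normal law, conditioned on $\mathcal X$;
- $\operatorname{acc}(f,q)\ge a$.

Let $D(a,n)$ be the supremum of $\|P^n(x,\cdot)-\Pi\|$ over $\mathcal C(a)$ and over states $x$ with $m(x)\ge a$. Such states always exist, and include any minimiser of $w$. Let $N(a,\epsilon)$ be the least $n$ with $D(a,n)<\epsilon$.

Theorems 6 and 8 of Roberts and Rosenthal (2011) imply that for all $x,z\in\mathcal X$, with $X\sim\Pi$,

$$\Pi\{w>w(z)\}-n\,Q\{w>w(z)\}\;\le\;\|P^n(x,\cdot)-\Pi\|\;\le\;\mathbf E\big[(1-\min(m(x),m(X)))^n\big]. \tag{2}$$

**Lemma 1.** *If $\Pi\{w>B\}\le p$, $B\ge1/a$ and $m(x)\ge a$, then $\|P^n(x,\cdot)-\Pi\|\le p+e^{-n(1-p)/B}$.*

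**Proof.** If $w(z)\le B$, then $m(z)\ge\int_{\{w\le B\}}(w/B)\,dQ\ge(1-p)/B$. Also $m(x)\ge1/B$. Now split the expectation in (2) according to whether $w(X)>B$. ∎

**Remark.** All our upper bounds on the distance come from Lemma 1. By (2), they hold from an arbitrary state $x$ after adding $(1-m(x))^n$.

We need the following theorem of Fradelizi and Guédon (2004), which refines results of Lovász and Simonovits (1993) and Kannan et al. (1995). Let $H$ be compact and convex, and let $\chi_1,\chi_2$ be continuous on $H$. Suppose some log-concave probability measure $\nu$ on $H$ has $\int\chi_1\,d\nu\ge0$. Then among such measures, $\int\chi_2\,d\nu$ is maximised by a point mass, or by a measure with log-affine density on a line segment.

**Lemma 2.** *Let $\psi_1,\psi_2$ be real, lower semicontinuous and integrable on $\mathcal X$, with positive integrals. Then some probability measure $\nu$, with log-affine density on a compact segment of positive length in $\mathcal X$, has $\int\psi_1\,d\nu>0$ and $\int\psi_2\,d\nu>0$.*

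**Proof.** Choose a compact convex $H\subset\mathcal X$ over which both integrals are positive. On $H$, each $\psi_i$ is an increasing limit of continuous functions, so there are continuous $\chi_i<\psi_i$ with $\int_H\chi_i>0$. The uniform law on $H$ is log-concave, so the theorem above gives a point mass or segment measure $\nu$ with $\int\psi_i\,d\nu>\int\chi_i\,d\nu\ge0$. If $\nu$ is a point mass, then both $\psi_i$ are positive near that point, and we use the uniform law on a short segment instead. ∎

## 3. Localisation Bounds.

A *segment pair* $(g,h)$ consists of two probability densities on a compact interval $I=[l,r]$, where $g$ is positive, continuous and log-concave, and $h$ is proportional to $\phi$. Let $x_0$ be the point of $I$ nearest to 0, and put

$$\Delta(x)=\log\frac{h(x_0)}{h(x)}=\frac{x^2-x_0^2}{2}=|x_0|\,|x-x_0|+\frac{(x-x_0)^2}2,\qquad x\in I .$$

**Lemma 3.** *Let $(g,h)$ be a segment pair with $\operatorname{acc}(g,h)\ge\alpha>0$. Let $X\sim g$ and $Y\sim h$ be independent, and put $\mu=\mathbf E|Y-x_0|$. Then:*

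*(i) $\max g\le4h(x_0)/\alpha$;*

*(ii) $\mu^2\le2/\pi$ and $|x_0|\,\mu\le1$;*

*(iii) $\mathbf P[\Delta(X)>K+K^2\mu^2/2]\le e^{-\alpha K/4}$ for all $K\ge2/\alpha$.*

**Proof.** Both $G(x)=\mathbf P[X>x]$ and $1-G(x)$ are log-concave (Prékopa, 1973).

(i) Let $x^*$ maximise $g$. Since $g/G$ is non-decreasing, $G(x)\le g(x)/g(x^*)$ for $x\ge x^*$. Likewise $1-G(x)\le g(x)/g(x^*)$ for $x\le x^*$. Integrating gives $\mathbf E|X-x^*|\le1/g(x^*)$. By (1),

$$\alpha\le2\,\mathbf P\big[|Y-x^*|\le|X-x^*|\big]\le4h(x_0)\,\mathbf E|X-x^*|\le4h(x_0)/g(x^*).$$

(ii) The density of $|Y-x_0|$ at $t>0$ is a non-increasing function times $e^{-|x_0|t-t^2/2}$. So $|Y-x_0|$ is stochastically smaller than the modulus of a standard normal. If $x_0\ne0$, it is also stochastically smaller than an exponential variable of rate $|x_0|$.

(iii) Put $R=K\mu$ and $L=\alpha K/4\ge1/2$. By (ii), it suffices to show that $\mathbf P[|X-x_0|>R]\le e^{-L}$. Suppose not.

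Let $p(t)=\mathbf P[|X-x_0|\le t]$, and take $0<t<R$. Then $G(x_0+t)\le(1-p(t))\,G(x_0-t)$, so by log-concavity,

$$G(x_0+R)\le G(x_0+t)\,(1-p(t))^{(R-t)/2t}.$$

Adding the same bound for the left tail gives the dilation inequality of Lovász and Simonovits (1993),

$$\mathbf P[|X-x_0|>R]\le(1-p(t))^{(R+t)/2t}\le e^{-p(t)R/2t}.$$

Hence $p(t)<2Lt/R$. This also holds for $t>R$, because $2L\ge1$. Then (1) gives $\alpha\le2\,\mathbf E\,p(|Y-x_0|)<4L\mu/R=\alpha$, a contradiction. ∎

Lemma 2 preserves two linear inequalities. We need one for the tail of $w$, and the acceptance rate is not linear. The next proof uses the one remaining inequality to control both the acceptance rate and the ratio of normalising constants.

**Lemma 4.** *Take a sampler in $\mathcal C(a)$, and let $0<a'<a$. If $\Pi\{w>(16/a')e^y\}>p$, then some segment pair $(g,h)$ has $\operatorname{acc}(g,h)>a'$ and $\mathbf P[\Delta(X)>y]>p$, where $X\sim g$.*

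**Proof.** After an affine change of variables, $q(x)\propto e^{-|x|^2/2}$. Write $\bar a=\operatorname{acc}(f,q)$, and set

$$\psi_1=f\cdot\big(\mathbf 1_{\{w>(16/a')e^y\}}-p\big),\qquad\psi_2=fm-\tfrac12\sqrt{\bar aa'}\,(f+q).$$

These are lower semicontinuous, since $f$, $q$ and $m$ are continuous, and both have positive integrals. Take $\nu$ from Lemma 2, and put $Z_f=\int f\,d\nu$ and $Z_q=\int q\,d\nu$. Let $g$ and $h$ be the densities of $f\,d\nu/Z_f$ and $q\,d\nu/Z_q$ with respect to arc length. A log-affine factor preserves log-concavity and only shifts the centre of a normal density. So $(g,h)$ is a segment pair, for a suitable choice of origin. Put $\alpha=\operatorname{acc}(g,h)$.

Let $\rho(t)=Q\{w>t\}$ and $\rho_\nu(t)=\int_{\{w>t\}}q\,d\nu$. Since $\min(w(x),w(z))=\int_0^\infty\mathbf 1_{w(x)>t}\mathbf 1_{w(z)>t}\,dt$,

$$\bar a=\int_0^\infty\rho^2\,dt,\qquad\alpha Z_fZ_q=\int_0^\infty\rho_\nu^2\,dt,\qquad\int fm\,d\nu=\int_0^\infty\rho\,\rho_\nu\,dt .$$

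By Cauchy–Schwarz, $\int fm\,d\nu\le(\bar a\,\alpha Z_fZ_q)^{1/2}$. So $\int\psi_2\,d\nu>0$ implies

$$\alpha>a'\,\frac{(Z_f+Z_q)^2}{4Z_fZ_q}\ge a'\max\Big(1,\frac{Z_f}{4Z_q}\Big).$$

With Lemma 3(i), this shows that on the segment,

$$w=\frac{Z_f}{Z_q}\,\frac gh\le\frac{4\alpha}{a'}\cdot\frac4\alpha\,e^{\Delta}=\frac{16}{a'}\,e^\Delta .$$

The conclusion now follows from $\int\psi_1\,d\nu>0$. ∎

**Theorem 5.** *For every sampler in $\mathcal C(a)$ and every $K>2/a$,*

$$\Pi\big\{w>(16/a)\,e^{K+K^2/\pi}\big\}\le e^{-aK/4}.$$

**Proof.** For $2/K\le a'<a$, Lemmas 3 and 4 give this inequality with $a'$ in place of $a$. Let $a'\uparrow a$. ∎

**Corollary 6.** *For all $a\in(0,1)$ and $n\ge1$, $\;D(a,n)\le4\exp\big(-\frac a4\sqrt{\pi\log n}\big)$.*

**Proof.** Put $t=\sqrt{\pi\log n}$ and $y=at/4$. We may assume $y>\log4$, so $t>5$. Take $K=t-\pi$. Then $aK/4\ge y-\pi/4>1/2$, and $K+K^2/\pi=\log n-t$. By Theorem 5, Lemma 1 applies with $B=(16/a)ne^{-t}$ and $p=e^{\pi/4-y}\le2.2\,e^{-y}\le0.55$. Moreover $n(1-p)/B\ge0.45\,y\,e^t/(4t)\ge y$. So the distance is at most $3.2\,e^{-y}$. ∎

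For a numerical case, take $a=1/4$ and $K=74$ in Theorem 5. Lemma 1 then applies with $p=e^{-4.625}<0.00981$ and $B=10^{790.95}$. At $n=10^{792}$ its second term is below $e^{-11}$, so $N(1/4,\,0.01)\le10^{792}$.

## 4. Example #1: Normal-Exponential Targets.

Let $\mathcal X=\mathbf R$ and $q=\phi$. For $c>0$ and $s\ge0$, put $b=c-s$ and $Z=\Phi(b)+\phi(b)/c$, and define

$$f_{c,s}(x)=\begin{cases}\phi(x)/Z,&x\le b,\\ \phi(b)\,e^{-c(x-b)}/Z,&x>b.\end{cases}$$

This is a one-sided relative of the density of Huber (1964), with a corner. The slope of $\log f_{c,s}$ drops from $-b$ to $-c$ at $b$, so $f_{c,s}$ is log-concave. Its weight $w_{c,s}$ equals $1/Z$ for $x\le b$, and $e^{((x-c)^2-s^2)/2}/Z$ for $x>b$.

By the equality case of (1), the acceptance rate is $\int uf_{c,s}$, where

$$u(x)=2Q\{w_{c,s}>w_{c,s}(x)\}+Q\{w_{c,s}=w_{c,s}(x)\}.$$

Writing $A(c,s)=2\Phi(-c-s)+\Phi(c-s)$, we have

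$$u(c+y)=\begin{cases}A(c,s),&y\le-s,\\ 2\Phi(-c-|y|)+2\Phi(c-|y|),&|y|<s,\\ 2\Phi(-c-y),&y>s.\end{cases}$$

So $v=u-A(c,s)$ vanishes on $(-\infty,b]$, and

$$v\ge0\ \text{ on }(-\infty,c+s),\qquad-1\le v\le-\Phi(b)\ \text{ on }(c+s,\infty). \tag{3}$$

Let $F(c,s)=c\int v(c+y)\,e^{-cy}\,dy$. Then

$$\operatorname{acc}(f_{c,s},\phi)=A(c,s)+f_{c,s}(c)\,F(c,s)/c. \tag{4}$$

Integration by parts, separately on $(-s,0)$, $(0,s)$ and $(s,\infty)$, gives

$$F(c,s)=\Phi(c-s)\big(e^{cs}-2e^{-cs}\big)+2e^{3c^2/2}\big(\Phi(s-2c)-2\Phi(-2c)\big).$$

We choose the parameters by solving

$$F(c,s)=0,\qquad A(c,s)=a . \tag{5}$$

By (4), the acceptance rate is then exactly $a$.

**Lemma 7.** *For each $c>0$, $F(c,\cdot)$ has a unique zero $s(c)>0$. The function $A(c)=A(c,s(c))$ is continuous, with values in $(0,1)$. As $c\to0$, $\,c\,s(c)\to0$ and $A(c)\sim c\sqrt{32/\pi}$. As $c\to\infty$, $\,\log(1-A(c))\sim-c^2/2$. In particular, (5) has a solution for every $a\in(0,1)$.*

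**Proof.** We have $F(c,0)<0<F(c,\infty)$, and

$$\partial F/\partial s=\big(\phi(c-s)+c\,\Phi(c-s)\big)\big(e^{cs}+2e^{-cs}\big)>0 .$$

So $s(c)$ exists, is unique, and is continuous. Also $0<A(c)<1$, because $A(c)$ is the acceptance rate for two different positive densities.

As $c\to0$, uniformly for $0\le s\le c^{-1/2}$,

$$F(c,s)=(8\phi(0)+o(1))\,c-(3+o(1))\,\Phi(-s),\qquad A(c,s)=(3+o(1))\,\Phi(-s).$$

The first expression is positive at $s=c^{-1/2}$. Hence $s(c)<c^{-1/2}$, and $A(c)\sim8\phi(0)\,c=c\sqrt{32/\pi}$.

For large $c$, both terms of $F(c,1)$ are positive. So $s(c)<1$, and $1-A(c)\le\Phi(1-c)$. Conversely, with $Y,Y'$ independent standard normals and $w=w_{c,s(c)}$,

$$1-A(c)=\mathbf E\big(w(Y)-w(Y')\big)_+\ge\Phi(-c-2)\,\Phi(c-1)\,(e^{3/2}-1)/Z .$$

Since $Z\to1$, the second asymptotic formula follows. The last claim follows by continuity. ∎

**Theorem 8.** *Let $(c,s)$ solve (5). Then the sampler with target $f_{c,s}$ and proposal $\phi$ lies in $\mathcal C(a)$. There is $\gamma>0$ such that, for all $x\in\mathbf R$ and $n\ge1$,*

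$$\|P^n(x,\cdot)-\Pi\|\ge\gamma\,e^{-c\sqrt{2\log n}}.$$

**Proof.** Membership was shown above. For $z>c+s$, the set $\{w>w(z)\}$ is $(z,\infty)$, and

$$\Pi(z,\infty)=\frac{e^{-c(z-b)}}{1+c\,\Phi(b)/\phi(b)}. \tag{6}$$

For large $n$, choose $z>c+s$ with $w(z)=2n$, so that $z=\sqrt{2\log n}+O(1)$. Then $nQ(z,\infty)\le\Pi(z,\infty)/2$, so by (2) the distance is at least half of (6). The distance is non-increasing in $n$, so decreasing $\gamma$ covers the remaining $n$. ∎

For a numerical case, take $c=0.1$ and $s=1.4$. By (4), the acceptance rate is $0.2304+0.0257\doteq0.256$. This exceeds the rate $(4/\pi)\arctan(0.2)\doteq0.251$ of the normal example in the Introduction. At $z=43$, (6) is greater than $0.0112$, while $\Phi(-43)<10^{-403.5}$. By (2), the chain is still more than 0.01 from stationarity after $10^{400}$ iterations, wherever it starts. Together with Section 3, this gives

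$$10^{400}<N(1/4,\,0.01)\le10^{792}.$$

## 5. Sharp Bounds.

We now show that Example #1 is the slowest member of $\mathcal C(a)$, up to a constant factor. Fix $a$ and a solution $(c,s)$ of (5), and keep the notation $b,u,v$. The letter $C$ denotes constants that depend only on $(a,c,s)$ and may change from line to line.

The idea is to apply (1) to other targets while still ranking states by $w_{c,s}$. The equation $F(c,s)=0$ says that $\int v(x)e^{-cx}dx=0$. In view of (3), a target that decays more slowly than $e^{-cx}$ must then lose acceptance rate.

**Lemma 9.** *Let $(g,h)$ be a segment pair with $\operatorname{acc}(g,h)\ge a-\delta$, where $0\le\delta\le a/2$, and let $X\sim g$. Then*

$$\mathbf P[\Delta(X)>R^2/2]\le C\,(e^{-cR}+\delta),\qquad R\ge0 .$$

**Proof.** Put $l_0=16c/a$. First suppose $|x_0|\ge l_0$. Apply Lemma 3 with $\alpha=a/2$ and $K=8cR/a$. Since $\mu\le1/l_0$, we have $K+K^2\mu^2/2\le K+R^2/8$. For $R\ge C$ this is at most $R^2/2$, and $K\ge2/\alpha$, so the probability is at most $e^{-cR}$. Smaller $R$ are covered by the constant.

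Now suppose $|x_0|<l_0$, so that $l<l_0$ and $r>-l_0$. Since $\Delta(x)\le x^2/2$, by reflection it suffices to prove

$$\mathbf P[X>R]\le C\,(e^{-cR}+\delta). \tag{7}$$

*Step 1: transferring $v$ to $(l,\infty)$.* Define an increasing bijection $T:\mathbf R\to(l,\infty)$ by

$$\Phi(-T(z))=\Phi(-l)\,\Phi(-z).$$

Then $T(z)>z$, and $T$ carries the standard normal law to the density $h_l=\phi/\Phi(-l)$ on $(l,\infty)$. Put $V=v\circ T^{-1}$. We claim that

$$\int_l^\infty V(x)\,e^{-cx}\,dx\le0 . \tag{8}$$

Let $M(x)=\Phi(-x)/\phi(x)$. The function $k(x)=(x-c)M(x)$ is non-decreasing, because

$$k'(x)=\big((1+x^2)M(x)-x\big)+c\,\big(1-xM(x)\big)\ge0 .$$

This is clear for $x\le0$, and for $x>0$ it follows from the standard bounds $x/(1+x^2)\le M(x)\le1/x$. Next put

$$\kappa(z)=e^{c(z-T(z))}\,T'(z)=\Phi(-l)\exp\Big(\frac{(T(z)-c)^2-(z-c)^2}{2}\Big).$$

Since $T'(z)=M(T(z))/M(z)$, we get $(\log\kappa)'(z)=\big(k(T(z))-k(z)\big)/M(z)\ge0$. By (3), $v(z)\kappa(z)\le v(z)\kappa(c+s)$ for all $z$. So the integral in (8) satisfies

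$$\int v(z)\,\kappa(z)\,e^{-cz}\,dz\le\kappa(c+s)\int v(z)\,e^{-cz}\,dz=0,$$

which proves the claim.

*Step 2: using the acceptance rate.* Extend $g$ by zero beyond $r$, and put $\eta=\Phi(-r)/\Phi(-l)$. Then

$$\operatorname{acc}(g,h_l)=(1-\eta)\operatorname{acc}(g,h)\ge a-\delta-\eta .$$

By (1) with $S=w_{c,s}\circ T^{-1}$, this is at most $\mathbf E\,u(T^{-1}(X))=a+\int Vg$. Also $\eta\le\Phi(-r)/\Phi(-l_0)\le Ce^{-cr}$. Hence

$$\int_l^\infty Vg\,dx\ge-\delta-Ce^{-cr}. \tag{9}$$

*Step 3: comparison with an exponential.* Let $x_1=T(c+s)$, the point where $V$ changes sign. It increases with $l$, so $x_1\le\bar x$, where $\bar x>l_0$ is its value at $l=l_0$. If $r\le\bar x+1$, then (7) holds with $C=e^{c(\bar x+1)}$. So assume $r>\bar x+1$. Then $I$ contains $[l_0,l_0+1]$, so $h(x_0)\le C$, and Lemma 3(i) gives $\max g\le C$. Therefore

$$\beta=\max_{l\le x\le x_1}g(x)\,e^{cx}\le C.$$

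Put $E(x)=g(x)-\beta e^{-cx}$. If $E\le0$ everywhere, then (7) follows. Otherwise let $x_2=\sup\{x:E(x)>0\}$, which lies in $(x_1,r]$. The function $g(x)e^{cx}$ is log-concave and takes the value $\beta$ somewhere in $[l,x_1]$. Hence $E\ge0$ on $(x_1,x_2)$, while $E\le0$ on $(l,x_1)$ and on $(x_2,\infty)$. Using (9), then (8), then (3),

$$-\delta-Ce^{-cr}\le\int Vg\le\int VE\le-\Phi(b)\int_{x_1}^{x_2}E\,dx+\frac\beta c\,e^{-cx_2}.$$

Since $x_2\le r$, it follows that $\int E_+\le C(e^{-cx_2}+\delta)$. Finally,

$$\mathbf P[X>R]\le\frac\beta c\,e^{-cR}+\mathbf 1_{R<x_2}\int E_+\,,$$

which gives (7). ∎

**Theorem 10.** *For each $a\in(0,1)$, the equations (5) have exactly one solution $(c,s)$; write $c=c(a)$. There is $C<\infty$, depending only on $a$, such that*

$$C^{-1}e^{-c(a)\sqrt{2\log n}}\le D(a,n)\le C\,e^{-c(a)\sqrt{2\log n}},\qquad n\ge1 .$$

*Moreover $c(a)\sim a\sqrt{\pi/32}$ as $a\to0$, and $c(a)\sim\sqrt{2\log(1/(1-a))}$ as $a\to1$.*

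**Proof.** Take any solution $(c,s)$. The lower bound is Theorem 8. For the upper bound, combine Lemma 9 with Lemma 4 at $a'=a-\delta$, and let $\delta\downarrow0$. This shows that every sampler in $\mathcal C(a)$ has

$$\Pi\{w>(32/a)\,e^{R^2/2}\}\le Ce^{-cR},\qquad R\ge0 .$$

Take $R=\sqrt{2\log n}-1$, so that $ne^{-R^2/2}\ge e^R$. Once $n$ is large enough that $R\ge0$ and $Ce^{-cR}\le1/2$, Lemma 1 gives

$$D(a,n)\le Ce^{-cR}+\exp(-a\,e^R/64)\le Ce^{-c\sqrt{2\log n}}.$$

Enlarging $C$ covers the remaining $n$.

Both bounds hold for every solution, so all solutions have the same $c$. Lemma 7 then gives the uniqueness of $s$ and the two asymptotic formulas. ∎

Rounded solutions of (5), for illustration:

| $a$ | $c(a)$ | $s$ |
|---|---|---|
| 0.256 | 0.1 | 1.34 |
| 0.505 | 0.25 | 0.90 |
| 0.740 | 0.5 | 0.59 |
| 0.928 | 1 | 0.34 |
| 0.996 | 2 | 0.17 |

**Corollary 11.** *The coefficient $\sqrt\pi/4$ in Corollary 6 cannot be increased, even if the factor 4 is replaced by a function of $a$. Also, for each fixed $\epsilon\in(0,1/2]$,*

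$$\lim_{a\to0}\;a^2\log N(a,\epsilon)=\frac{16}\pi\,\log^2(1/\epsilon).$$

**Proof.** The first claim follows from Theorem 10, since $\sqrt2\,c(a)/a\to\sqrt\pi/4$.

For the second, put $L=\log(1/\epsilon)$ and take $K=1+4L/a$ in Theorem 5. Lemma 1 applies with $B=(16/a)e^{K+K^2/\pi}$ and $p=\epsilon e^{-a/4}<\epsilon(1-a/5)$. Hence $N(a,\epsilon)\le\lceil2B\log(5/(a\epsilon))\rceil$, whose logarithm is asymptotic to $16L^2/(\pi a^2)$.

Conversely, use Example #1 with the solution of (5). Fix $\theta\in(0,1)$, and put $z=\theta L/c$ and $n=\lfloor e^{z^2/2}\rfloor$. As $a\to0$, Lemma 7 gives $c\to0$ and $cs\to0$. So eventually $z>c+s$, and (6) tends to $\epsilon^\theta>\epsilon$, while $n\,\Phi(-z)\to0$. By (2), $N(a,\epsilon)>n$ for small $a$. Since $\log n\sim16\,\theta^2L^2/(\pi a^2)$, letting $\theta\to1$ completes the proof. ∎

## 6. Example #2: Other Targets and Proposals.

Neither assumption on the densities can simply be dropped, even in one dimension. Fix $\eta\in(0,1)$.

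First keep $q=\phi$, but let $f(x)=(1-\eta)\phi(x)+\eta\,\phi(x-\lambda)$ with $\lambda>0$. Since $f\ge(1-\eta)q$, the acceptance rate is at least $1-\eta$. The weight is increasing. For any fixed $n$, the lower bound in (2) with $z=\lambda/2$ tends to $\eta$ as $\lambda\to\infty$.

Next let $f$ be uniform on $\mathcal X=(0,1)$, and let $q(x)\propto e^{-\lambda(x-1+\eta)_+}$. Both densities are log-concave. The acceptance rate is at least $(1-\eta)\,Q(0,1-\eta)$, which tends to $1-\eta$ as $\lambda\to\infty$. The lower bound in (2) with $z=1-\eta$ again tends to $\eta$.

So for every $a<1$, the analogue of $D(a,n)$ fails to tend to zero if we allow arbitrary targets, or if we allow all log-concave proposals.

## 7. Discussion.

For independence samplers with normal proposals and log-concave targets, we have found the worst distance to stationarity at each acceptance rate, up to a factor depending on that rate alone. This has several consequences for the analysis of Roberts and Rosenthal (2011):

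- On this class, the expectation in their upper bound is controlled for all $n$ by the acceptance rate, whatever the dimension or the proposal's mean and covariance.
- Their upper and lower bounds agree up to a constant factor in the worst case over $\mathcal C(a)$. No other method can improve that worst-case order.
- Their normal example is far from the slowest. A log-concave target with a slightly higher acceptance rate needs over $10^{400}$ iterations, against at most $10^{34}$.

The results have two limitations. The constant $C$ in Theorem 10 has not been evaluated, and the numerical bounds at $a=1/4$ differ by a factor of about two in the exponent. Also, $a$ bounds the acceptance rate in stationarity, and we have not addressed its estimation from a run that has not converged. Any bound on $\|\Pi-Q\|$ below 1 does supply a value of $a$, since $\operatorname{acc}(f,q)\ge(\int\min(f,q))^2=(1-\|\Pi-Q\|)^2$.
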